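\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{nremark}{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Exact Finite-Time Iterated-Logarithm Concentration\\ for Square-Integrable Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measure the time of a martingale by one third of its quadratic variation plus two thirds of its cumulative conditional variance. We show that on this clock a real martingale crosses an arbitrary nondecreasing boundary with at most twice the probability that Brownian motion does. Nothing beyond second moments is assumed. For concave boundaries and failure probabilities up to $1/4$, the factor two disappears, even in Hilbert space, and scalar Brownian motion gives the exact worst case. A matching anti-concentration bound holds for every martingale with small increments and divergent variance. One consequence is a dimension-free finite-time law of the iterated logarithm with no initial time condition.
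\end{abstract}

\section{Introduction}

The law of the iterated logarithm (LIL) describes the eventual size of the fluctuations of a martingale. A finite-time LIL gives a curve below which the martingale stays at all times, except on an event of prescribed probability $\delta$. Balsubramani proved such a bound for the Rademacher random walk, whose steps are independent uniform signs.

\begin{thm}[Balsubramani \cite{B14}]\label{thm:old}
There is an absolute constant $C$ with the following property. For $\delta<1$, with probability at least $1-\delta$, the Rademacher random walk satisfies, for all $t\ge C\log(4/\delta)$,
\[
|M_t|\le \frac{t}{e^2(1+\sqrt{1/3})}
\quad\text{and}\quad
|M_t|\le\sqrt{3t\Big(2\log\log\frac{5t}{2|M_t|}+\log\frac2\delta\Big)} .
\]
\end{thm}

The same paper treats martingales with bounded increments, and gives a lower bound of the same form with different constants. Later work has produced smaller curves (see Section \ref{sec:discussion}). Here we ask how large the failure probability can be for \emph{any} given curve, over \emph{all} martingales with second moments.

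Throughout, $(M_t)_{t=0,1,\dots}$ takes values in a real separable Hilbert space and is adapted to a filtration $(\cF_t)$ on $(\Omega,\cF,P)$, with $M_0=0$ and $\xi_t=M_t-M_{t-1}$. We call it a \emph{martingale} if $\sigma_t^2:=\EE[\norm{\xi_t}^2\mid\cF_{t-1}]<\infty$ and $\EE[\xi_t\mid\cF_{t-1}]=0$ almost surely. Its clock is
\[
U_t=\tfrac13Q_t+\tfrac23V_t,\qquad Q_t=\sum_{i\le t}\norm{\xi_i}^2,\qquad V_t=\sum_{i\le t}\sigma_i^2 .
\]
This normalization is due to Delyon \cite{D09} and also appears in \cite{B14}. For the Rademacher walk, $U_t=t$.

A \emph{boundary} is a nondecreasing function $b:[0,\infty)\to(0,\infty]$. The value $\infty$ allows for finite horizons. A \emph{concave boundary} is one that is also finite, continuous and concave. With $W$ a standard one-dimensional Brownian motion, put
\[
P_M(b)=P\big(\exists t:\norm{M_t}>b(U_t)\big),\qquad p(b)=P\big(\exists s\ge0:|W_s|>b(s)\big).
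\]
For real $M$, define $P_M^+(b)$ and $p^+(b)$ in the same way without absolute values. Our main result compares these probabilities.

\begin{thm}\label{thm:main}
Let $M$ be a martingale and $b$ a boundary.
\begin{enumerate}
\item[(a)] If $M$ is real, then $P_M(b)\le 2p(b)$ and $P_M^+(b)\le2p^+(b)$.
\item[(b)] If $b$ is concave and $p(b)\le1/4$, then $P_M(b)\le p(b)$, in every Hilbert space.
\item[(c)] If $b$ is concave and $M$ is real, then $P_M^+(b)\le p^+(b)$.
\end{enumerate}
\end{thm}

The increments need not be bounded, symmetric or light-tailed. Part (a) needs no smoothness or curvature of $b$, and part (b) does not involve the dimension. Each Brownian finite-time LIL thus becomes one for martingales. Theorem \ref{thm:lil} gives an explicit example.

\subsection{Optimality of Theorem \ref{thm:main}}

The lower bound in \cite{B14} concerns the Rademacher walk and one family of curves. The next result applies to general martingales with bounded increments, and to all boundaries.

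\begin{thm}\label{thm:lower}
Let $M$ be a real martingale with $|\xi_t|\le c$ and $U_t\to\infty$ almost surely. For a boundary $b$, $a>0$ and $\eta\in(0,1)$, set $\tilde b(s)=c+b\big(\frac{s+a}{1-\eta}\big)$. Then
\[
P_M(b)\ge p(\tilde b)-e^{-\eta a/c^2},\qquad P^+_M(b)\ge p^+(\tilde b)-e^{-\eta a/c^2}.
\]
\end{thm}

Take $a=\eta=\sqrt c$ and let $c\downarrow0$. Then $\tilde b$ decreases to the right-continuous version of $b$. A continuous path from $0$ that exceeds $b$ also exceeds this version, slightly earlier if necessary. So $p(\tilde b)\uparrow p(b)$. Applying Theorem \ref{thm:lower} to $c$ times the Rademacher walk, we obtain
\begin{align*}
p(b)\le\sup_{M\text{ real}}P_M(b)&\le2p(b)&&\text{for every boundary},\\
\sup_{M}P_M(b)&=p(b)&&\text{for every concave boundary with }p(b)\le\tfrac14 .
\end{align*}
Hence, for $\delta\le1/4$, a concave boundary has failure probability at most $\delta$ for all martingales \emph{if and only if} it does for $W$.

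Some factor is needed in (a). Let $M$ be the Rademacher walk, and let $b$ be slightly less than $n$ on $[0,n]$ and infinite afterwards. Then $P_M(b)=2^{1-n}$, while in the limit $p(b)\le4(1-\Phi(\sqrt n))$, where $\Phi$ is the standard normal distribution function. For $n=2$, which is the extremal example of \cite{BD15}, the ratio exceeds $1.58$. For $n=3$ we get $P_M(b)=1/4$ and $p(b)<0.17$, so (b) fails without concavity. Some restriction on $p(b)$ is also needed in (b), since $b(s)=(1+s)/3$ has $P_M(b)=1>p(b)$.

We do not determine the best factor in (a), which lies between $1.58$ and $2$, or the best threshold in (b). We also leave open whether (a) holds in Hilbert space.

\subsection{Paper Outline}

Section \ref{sec:explicit} states closed-form consequences and reviews earlier work. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. Part (a) comes from a Brownian embedding in which $U_t$ is the conditional mean of the elapsed time. Parts (b) and (c) come from a convexity property of Brownian crossing probabilities. Section \ref{sec:lower} uses the embedding again to prove Theorem \ref{thm:lower}, and Section \ref{sec:misc} collects the remaining proofs.

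\section{Explicit Uniform Concentration Bounds}\label{sec:explicit}

\subsection{Closed-Form Second-Moment Bounds}

Let $\varphi=\Phi'$. The integral in the Kolmogorov--Erd\H{o}s test \cite{E42} is itself a bound on the failure probability.

\begin{thm}[Integral Bound]\label{thm:int}
Let $b$ be a concave boundary with $b(s)/\sqrt s\to\infty$ as $s\to\infty$, and let
\[
I(b)=\int_0^\infty\frac{b(s)}{\sqrt s}\,\varphi\Big(\frac{b(s)}{\sqrt s}\Big)\frac{ds}{s}.
\]
Then $P_M(b)\le I(b)$ for every real martingale. If $I(b)\le1/4$, this holds in every Hilbert space.
\end{thm}

\begin{thm}[Finite-Time LIL]\label{thm:lil}
Fix $\delta\in(0,1/4]$, $\eps\in(0,1]$ and $m>0$. For $x\ge0$ let
\[
\ell(x)=\log\frac{(e+x)\log^{1+\eps}(e+x)}{\eps\delta},\qquad
L(x)=\ell(x)+\log\Big(\frac16+\sqrt{\frac{\ell(x)}\pi}\Big).
\]
For every martingale, with probability at least $1-\delta$, for all $t\ge0$,
\[
\norm{M_t}\le b(U_t),\qquad\text{where}\quad b(s)=\sqrt{2(s+m)\,L\big(\log(1+s/m)\big)} .
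\]
The worst-case failure probability is $p(b)$, which does not depend on $m$, and the Rademacher walk attains it in the limit $m\to\infty$. As $\delta\to0$, uniformly in $\eps$,
\begin{equation}\label{eq:tight}
p(b)\ge(1-o(1))\,\delta\,\log^{-\eps}(e+\ell(0)).
\end{equation}
In particular $p(b)/\delta\to1$ when $\eps=\delta\to0$.
\end{thm}

For fixed parameters, as $s\to\infty$,
\[
\frac{b(s)^2}{2s}=\log\log s+\Big(\frac32+\eps\Big)\log\log\log s+\log\frac1{\eps\delta\sqrt\pi}+o(1).
\]
The coefficient $3/2$ is the threshold in \cite{E42}. For the Rademacher walk with $\delta=0.05$, $t=10^6$ and $m=\eps=1$, the bound is about $4.10\sqrt t$. Theorem \ref{thm:old} gives $4.70\sqrt t$, and \cite[Eq.~(2)]{HRMS21} gives $4.34\sqrt t$. We do not claim that this particular formula is smaller than earlier ones for all $t$ and $\delta$.

\subsection{Discussion}\label{sec:discussion}

\begin{nremark}[Hoeffding and Self-Normalized Forms]
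Since $b$ is nondecreasing, $U_t$ may be replaced in our upper bounds by anything larger. If $\norm{\xi_t}\le c_t$ with $c_t$ predictable, one may use $\sum_{i\le t}c_i^2$. If the increments are conditionally symmetric, adjoining $\norm{\xi_t}$ to $\cF_{t-1}$ makes $U_t=Q_t$, and no moment assumption remains.
\end{nremark}

\begin{nremark}[Bernstein Form]
Suppose $\norm{\xi_t}\le c$, and let $\eta>0$. By convexity of the exponential, $\exp\big((\eta Q_t-(e^\eta-1)V_t)/c^2\big)$ is a supermartingale. At an extra cost $\delta'$ in probability, $U_t$ may therefore be replaced by
$\big(\frac23+\frac{e^\eta-1}{3\eta}\big)V_t+\frac{c^2}{3\eta}\log\frac1{\delta'}$.
\end{nremark}

Finite-time LILs go back to Darling and Robbins \cite{DR67}. Most are proved by a union bound over epochs, as in \cite{JMNB14}, or by mixing exponential supermartingales, as in \cite{RS70,B14}. The closest work to ours is that of Howard, Ramdas, McAuliffe and Sekhon \cite{HRMS20,HRMS21}, who develop both methods in a framework that includes the clock $U_t$. They show that sub-Gaussian mixture boundaries are unimprovable \cite[Prop.~4]{HRMS21}; the Brownian crossing probabilities of these boundaries were found in \cite{RS70}. So for real martingales and mixture boundaries, parts (b) and (c) are known. Such boundaries are special: they are level curves of Laplace transforms, and in particular real-analytic. For other strictly concave curves, \cite[Thm.~3]{HRMS21} gives a union bound over a finite horizon. Theorem \ref{thm:main} gives the exact worst case for general concave curves, and its value within a factor two for all nondecreasing ones.

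Ruf and Waudby-Smith \cite{RW25} prove iterated-logarithm inequalities for i.i.d.\ sums with finite variance. Ramdas and Martinez-Taboada \cite{RM26} attain the optimal leading constant with an estimated variance, and \cite{B26} obtains the coefficient $3/2$ from mixtures. The leading terms in Theorem \ref{thm:lil} are therefore not new in the scalar case. In Hilbert space, Pinelis \cite{P94} gives dimension-free exponential bounds, whose proofs can be combined with mixtures when the increments are bounded. Janz \cite{J26} studies the different problem of normalizing by a covariance operator.

For a constant boundary and a finite horizon, part (a) reads
\[
P(\exists t: M_t>x,\ U_t\le v)\le4\big(1-\Phi(x/\sqrt v)\big).
\]
This gains a factor of order $\sqrt v/x$ over Delyon's bound $e^{-x^2/(2v)}$. For bounded increments and such boundaries, Gaussian comparisons were proved by Pinelis \cite{P06}, and the extremal problem with unit bounds was solved by Dzindzalieta \cite{Dz13}.

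\section{Proof of Theorem \ref{thm:main} (Concentration Bounds)}\label{sec:proof}

\subsection{An Embedding with Conditional Mean Time $U_t$}

We first embed a single increment. For a centered law $\mu$ on $\RR$ with finite variance $\sigma^2$, and for $z\in\RR$ and $\lambda>0$, define
\begin{align}
\Psi_\mu(\lambda)&=\int\big(x\sqrt{2\lambda}\coth(x\sqrt{2\lambda})-1\big)\mu(dx)
=\int\sum_{n\ge1}\frac{4\lambda x^2}{2\lambda x^2+n^2\pi^2}\,\mu(dx),\label{eq:Psi}\\
f_{\mu,z}(\lambda)&=\log\frac{\sinh(z\sqrt{2\lambda})}{z\sqrt{2\lambda}}+\log(1+\Psi_\mu(\lambda))\nonumber\\
&=\sum_{n\ge1}\log\Big(1+\frac{2\lambda z^2}{n^2\pi^2}\Big)+\log(1+\Psi_\mu(\lambda)).\label{eq:f}
\end{align}
Values at $x=0$ and $z=0$ are defined by continuity. The series show that
\begin{equation}\label{eq:mean}
f_{\mu,z}'(0+)=\tfrac13z^2+\tfrac23\sigma^2 .
\end{equation}

\begin{lem}\label{lem:step}
There is a finite randomized stopping time $T$ such that $W_T$ has law $\mu$ and $\EE[e^{-\lambda T}\mid W_T=z]=e^{-f_{\mu,z}(\lambda)}$. If $\mu$ is carried by $[-c,c]$, then $|W|\le c$ on $[0,T]$.
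\end{lem}

\begin{proof}
If $\sigma=0$, take $T=0$. Otherwise let $m_\mu=\int x^+\mu(dx)=\int x^-\mu(dx)>0$.

We use the It\^o--Williams description of the excursions of $W$ from $0$ \cite[Ch.~XII]{RY}. In a suitable normalization of local time, the excursions on each side form a Poisson process whose heights have intensity $dh/h^2$. Given its height $h$, an excursion consists of two independent three-dimensional Bessel processes run until they hit $h$, placed back to back. Each of these hitting times has Laplace transform $h\sqrt{2\lambda}/\sinh(h\sqrt{2\lambda})$.

Give each positive excursion an independent target with law $x^+\mu(dx)/m_\mu$, and each negative excursion one with law $x^-\mu(dx)/m_\mu$. Add an independent alarm, with target $0$, that rings at rate $\mu(\{0\})/m_\mu$ in local time. Let $T$ be the first time that an excursion reaches its target or the alarm rings. The probability of $\{T\le s\}$ given $W$ depends only on the path up to time $s$, so $T$ is a randomized stopping time. The last assertion of the lemma is clear.

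Excursions reach a level $z\ne0$ at rate $1/|z|$. So successes with target in $dz$ occur at rate $\mu(dz)/m_\mu$, and this also holds at $z=0$. Thus $W_T$ has law $\mu$, and the local time at $T$ is exponential with rate $1/m_\mu$. This local time, the successful excursion, and the process of failed excursions are independent.

The total duration of the failed excursions is a subordinator in local time, with Laplace exponent
\[
\int\frac{|x|\,\mu(dx)}{m_\mu}\int_0^{|x|}\Big(1-\frac{2\lambda h^2}{\sinh^2(h\sqrt{2\lambda})}\Big)\frac{dh}{h^2}
=\frac{\Psi_\mu(\lambda)}{m_\mu}.
\]
Their duration before the first success therefore has Laplace transform $1/(1+\Psi_\mu(\lambda))$. Given $W_T=z$, the rest of $T$ is an independent Bessel hitting time of $|z|$. Multiplying the two transforms proves the lemma.
\end{proof}

\begin{lem}\label{lem:embed}
Let $M$ be a real martingale, and let $\mu_t$ be the conditional law of $\xi_t$ given $\cF_{t-1}$. On an extension of the probability space there are times $0=T_0\le T_1\le\cdots$ and a continuous path $W$ on $\bigcup_t[0,T_t]$, with $W_{T_t}=M_t$, such that:
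\begin{enumerate}
\item[(i)] for each $n$, the path $W$ on $[0,T_n]$, continued by an independent Brownian motion, is a Brownian motion;
\item[(ii)] given $\cF$, the variables $T_t-T_{t-1}$ are independent, with Laplace transforms $\exp(-f_{\mu_t,\xi_t})$, so that $\EE[T_t\mid\cF]=U_t$;
\item[(iii)] if $|\xi_t|\le c$ almost surely, then $|W-M_{t-1}|\le c$ on $[T_{t-1},T_t]$.
\end{enumerate}
\end{lem}

\begin{proof}
The preceding proof describes the law $K(\mu,z)$ of the stopped path given $W_T=z$, and the description is measurable in $(\mu,z)$. Given $\cF$, draw independent pieces with laws $K(\mu_t,\xi_t)$ and concatenate them. Then (ii) and (iii) follow from Lemma \ref{lem:step} and \eqref{eq:mean}.

Let $\cG_t$ be generated by $\cF_t$ and the first $t$ pieces. These pieces are conditionally independent of $\cF$ given $\cF_t$. So $\xi_t$ still has law $\mu_t$ given $\cG_{t-1}$. Given $\cG_{t-1}$, the $t$-th piece is therefore a Brownian motion stopped as in Lemma \ref{lem:step}. By the strong Markov property and backward induction on $t\le n$, the increments of the continued path after $T_t$ form a Brownian motion independent of $\cG_t$. The case $t=0$ is (i).
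\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

We need to pass from the conditional mean of $T_t$ to its conditional median. Recall that a \emph{complete Bernstein function} has the form
\[
f(\lambda)=d_0+d_1\lambda+\int_{(0,\infty)}\frac\lambda{\lambda+x}\,\rho(dx),\qquad d_0,d_1\ge0,\quad\rho\ge0 .
\]
This class is closed under sums, compositions and pointwise limits. It contains the reciprocal of each nonzero function $\int(\lambda+x)^{-1}\nu(dx)$ with $\nu$ a finite measure on $(0,\infty)$ \cite[Chs.~6--7]{SSV}. It lies within the class of Bernstein functions, which is closed under composition. The derivative and the reciprocal of a nonzero Bernstein function are completely monotone \cite[Ch.~3]{SSV}.

\begin{lem}\label{lem:median}
Let $T\ge0$ have finite mean, and suppose that $f(\lambda)=-\log\EE e^{-\lambda T}$ is a complete Bernstein function. Then $P(T\le\EE T)\ge1/2$.
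\end{lem}

\begin{proof}
Here $d_0=0$ and $\EE T=d_1+\int x^{-1}\rho(dx)$. We may assume $\rho\ne0$, since otherwise $T$ is constant. Let $S$ be the subordinator with Laplace exponent $f$, and put $Y_r=r\,\EE T-S_r$. This is a centered, spectrally negative L\'evy process, and
\[
\chi(\lambda):=\log\EE e^{\lambda Y_1}=\lambda^2\int\frac{\rho(dx)}{x(\lambda+x)} .
\]
Thus $\kappa(\lambda)=\lambda^2/\chi(\lambda)$ is a Bernstein function.

Let $\Upsilon$ be the inverse function of $\chi$. We use two standard facts \cite[Chs.~3 and 8]{K14}. First, $\Upsilon$ is a Bernstein function, being the Laplace exponent of the upward passage times of $Y$. Second, the $q$-resolvent of $Y$ has density $\Upsilon'(q)e^{-\Upsilon(q)x}$ on $x>0$. Since $\Upsilon(q)^2=q\,\kappa(\Upsilon(q))$, it follows that
\[
\int_0^\infty e^{-qr}\Big(P(Y_r>0)-\frac12\Big)dr
=\frac{\Upsilon'(q)}{\Upsilon(q)}-\frac1{2q}
=\frac{(\kappa\circ\Upsilon)'(q)}{2\,(\kappa\circ\Upsilon)(q)} .
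\]
The right side is a product of completely monotone functions, so it is the Laplace transform of a positive measure. By uniqueness, $P(Y_r>0)\ge1/2$ for almost every $r$. Let $r\to1$ through such values. The portmanteau theorem gives $P(Y_1\ge0)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $N$ be the first $t$ with $|M_t|>b(U_t)$, fix $n$, and apply Lemma \ref{lem:embed}. By \eqref{eq:Psi} and \eqref{eq:f}, each sum $\sum_{i\le t}f_{\mu_i,\xi_i}$ is a complete Bernstein function. Since $N$ is $\cF$-measurable, Lemma \ref{lem:median} gives $P(T_N\le U_N\mid\cF)\ge1/2$ on $\{N\le n\}$. If $N\le n$ and $T_N\le U_N$, then
\[
|W_{T_N}|=|M_N|>b(U_N)\ge b(T_N).
\]
Hence $p(b)\ge\frac12P(N\le n)$. Let $n\to\infty$. The one-sided proof is identical.
\end{proof}

\subsection{Convexity of the Brownian Crossing Probability}\label{sec:convex}

Call a concave boundary \emph{regular} if it is $C^\infty$ on $[0,\infty)$ and is affine with positive slope for large $s$. Until the last step of the proof, $b$ is regular. Then $\beta=b'$ is positive and nonincreasing.

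Let $D=\{(s,x):s\ge0,\ |x|<b(s)\}$ in the \emph{two-sided case}, and $D=\{(s,x):s\ge0,\ x<b(s)\}$ in the \emph{one-sided case}. Let $X$ be a Brownian motion started from $x$ at time $s$, and let $\tau$ be the first $r\ge s$ with $(r,X_r)\notin D$. Define
\[
u(s,x)=P_{s,x}(\tau<\infty),\qquad w=1-u .
\]
Thus $u=1$ off $D$. \emph{In the two-sided case we assume $u(0,0)\le1/4$.} Derivatives on the boundary are taken from inside $D$. The following routine lemma is proved in Section \ref{sec:reg}.

\begin{lem}\label{lem:reg}
The function $u$ is $C^\infty$ on $\overline D$ and satisfies $u_s+\frac12u_{xx}=0$ there. Each partial derivative $h$ of $u$ is bounded, and $h(s,x)=\EE_{s,x}[h(\tau,X_\tau);\tau<\infty]$.
\end{lem}

Put $k(s)=u_x(s,b(s))\ge0$. Differentiating $u(s,b(s))=1$ shows that $u_s=-\beta k$ on the boundary. Therefore
\begin{equation}\label{eq:us}
\tfrac12u_{xx}(s,x)=-u_s(s,x)=\EE_{s,x}[\beta(\tau)k(\tau);\tau<\infty]\ge0 .
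\end{equation}
So $u$ is nonincreasing in $s$ and convex in $x$ on $\overline D$. As $u(s,0)<1$, convexity gives $k(s)>0$. Since $b$ lies below its tangent at $s$, the formula for crossing a line gives
\begin{equation}\label{eq:line}
u(s,x)\ge e^{-2\beta(s)(b(s)-x)}\quad\text{on }\overline D,\qquad\text{and hence}\qquad k\le2\beta .
\end{equation}
The next estimate limits how fast $k$ can grow.

\begin{lem}\label{lem:k}
We have $k'\le\frac12\beta k^2$.
\end{lem}

\begin{proof}
Let $w^+(s,x)$ be the probability that $X$ never touches the upper curve $b$. For $r\ge s$, concavity gives $b(r+\cdot)-b(r)\le b(s+\cdot)-b(s)$. So
\begin{equation}\label{eq:shift}
w^+(r,b(r)-y)\le w^+(s,b(s)-y),\qquad y>0 .
\end{equation}
In the one-sided case $w=w^+$. Dividing by $y$ and letting $y\downarrow0$ shows that $k$ is nonincreasing, which suffices.

In the two-sided case, $u(r,0)\le1/4$ for all $r$. Fix $s$ and $0<x<b(s)$. Let $\tau_0$ be the time at which $X$ first hits $0$, and let $q=P_{s,x}(\tau_0<\tau)$. By the strong Markov property at $\tau_0$, we have $w(s,x)\ge\frac34q$. By symmetry, the probability of leaving $D$ through the lower curve is at most $q/8\le w(s,x)/6$. Hence $w^+(s,x)\le\frac76w(s,x)$. Together with $w\le w^+$ and \eqref{eq:shift}, this gives
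\begin{equation}\label{eq:76}
k(r)\le\tfrac76k(s),\qquad r\ge s .
\end{equation}

Now let $h=u_s+\beta(s)u_x$, with the coefficient $\beta(s)$ held fixed. This is a bounded solution of the backward heat equation. For $r\ge s$,
\[
h(r,b(r))=(\beta(s)-\beta(r))k(r)\ge0,\qquad
h(r,0)=u_s(r,0)\ge-\tfrac14\cdot\tfrac76\,\beta(s)k(s),
\]
where the second bound uses \eqref{eq:us} and \eqref{eq:76}. Optional stopping at the finite time $\tau\wedge\tau_0$ yields
\[
h(s,x)\ge-\tfrac7{24}\beta(s)k(s)\,q\ge-\tfrac7{18}\beta(s)k(s)\,w(s,x).
\]
We have $h(s,b(s))=0$ and $h_x(s,b(s))=k'(s)$. Dividing by $b(s)-x$ and letting $x\uparrow b(s)$ gives $k'\le\frac7{18}\beta k^2$.
\end{proof}

\begin{lem}\label{lem:convex}
On $\overline D$ we have $u_{ss}\ge0$. In the two-sided case, the map $S\mapsto u(s,\sqrt S)$ is convex on $[0,b(s)^2]$, and $0\le u_x\le xu_{xx}$ for $0\le x\le b(s)$.
\end{lem}

\begin{proof}
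Along the upper curve,
\[
u_{xx}=2\beta k,\qquad u_{xs}+\beta u_{xx}=k',\qquad u_{ss}+\beta u_{xs}=-(\beta k)' .
\]
Hence $u_{ss}=-\beta'k+2\beta(\beta^2k-k')$ there. This is nonnegative, because $\beta'\le0$ and $k'\le\frac12\beta k^2\le\beta^2k$. In the two-sided case the lower curve carries the same values. Lemma \ref{lem:reg} now gives $u_{ss}\ge0$ on $\overline D$.

In the two-sided case, $u_{xx}$ is even in $x$, and it is convex because $u_{xxxx}=4u_{ss}$. So it is nondecreasing on $[0,b(s)]$. Since $u_x(s,0)=0$, we get $0\le u_x\le xu_{xx}$. Thus $u_x/x$ is nondecreasing, which is the stated convexity in $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b) and (c)}

We keep the assumptions of Section \ref{sec:convex}. The following inequality controls jumps of any size.

\begin{lem}\label{lem:jump}
For $(s,x)\in D$ and all $z\in\RR$,
\begin{equation}\label{eq:jump}
u\big(s+\tfrac13z^2,\,x+z\big)\le u(s,x)+z\,u_x(s,x)-\tfrac23z^2u_s(s,x).
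\end{equation}
\end{lem}

\begin{proof}
The right side $R(z)$ is convex in $z$, and $R(0)\le1$. If $(s+z^2/3,x+z)\notin\overline D$, some $z'$ between $0$ and $z$ puts $(s+z'^2/3,x+z')$ on the boundary. Then \eqref{eq:jump} for $z'$ gives $R(z')\ge1$, and convexity gives $R(z)\ge1$. So we may assume $(s+z^2/3,x+z)\in\overline D$.

Suppose $z>0$. Put $y=x+z$, and take $\eps>0$ small enough that $(s,x-\eps)\in D$. We construct a bounded continuous function $F$ on the strip $[s,\infty)\times[x-\eps,y]$, equal to $u$ on $\overline D$, such that:
\begin{enumerate}
\item[(A)] $F(r,X_r)$ is a supermartingale until $X$ leaves $(x-\eps,y)$;
\item[(B)] $F(\cdot,y)$ has a convex minorant that equals $u(r,y)$ whenever $b(r)\ge y$.
\end{enumerate}
If $y\le b(s)$, take $F=u$ and use Lemma \ref{lem:convex}. Otherwise let $\theta\in(s,s+z^2/3]$ solve $b(\theta)=y$, and put $\gamma=k(\theta)/2$. For $s\le r\le\theta$, let $\Delta(r)=y-b(r)$ and define
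\[
F(r,b(r)+d)=1+k(\theta)\,\frac{d+\gamma d^2}{1+\gamma\Delta(r)},\qquad 0\le d\le\Delta(r).
\]
By \eqref{eq:line}, $\gamma\le\beta(\theta)\le\beta(r)$. So in this region,
\begin{align*}
F_r+\tfrac12F_{xx}
&=\frac{k(\theta)}{1+\gamma\Delta}\Big[\gamma-\beta(r)\Big(1+2\gamma d-\gamma d\,\frac{1+\gamma d}{1+\gamma\Delta}\Big)\Big]\\
&\le\frac{k(\theta)}{1+\gamma\Delta}\,\big[\gamma-\beta(r)\big]\le0 .
\end{align*}
Lemma \ref{lem:k} says that $(1/k)'\ge-\beta/2$, so $1/k(r)\le1/k(\theta)+\Delta(r)/2$. Equivalently,
\[
F_x(r,b(r)+)=\frac{k(\theta)}{1+\gamma\Delta(r)}\le k(r)=F_x(r,b(r)-).
\]
For a continuous function that is $C^{1,2}$ up to each side of a smooth curve, It\^o's formula holds with one extra term. This term is half the jump of $F_x$ across the curve, integrated against the local time on the curve \cite{Pe05}. Both the drift and the jump are nonpositive, so (A) holds.

For $r\le\theta$, concavity of $b$ gives
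\[
F(r,y)=1+k(\theta)\Delta(r)\ge1+k(\theta)\beta(\theta)(\theta-r)=u(\theta,y)+(r-\theta)u_s(\theta,y).
\]
The function $u(\cdot,y)$ is convex on $[\theta,\infty)$. Continuing it to the left by this tangent line proves (B).

Start $X$ from $(s,x)$, and let $s+T$ be its exit time from $(x-\eps,y)$. It exits at $y$ with probability $\eps/(z+\eps)$. Optional stopping for $W_r^2-r$ and $W_r^3-3rW_r$ gives
\[
\EE[T\mid\text{exit at }y]=\frac{z^2+2\eps z}3,\qquad
\EE[T\mid\text{exit at }x-\eps]=\frac{\eps^2+2\eps z}3 .
\]
We apply (A), and then Jensen's inequality on each side of the strip, using (B) and Lemma \ref{lem:convex}. This gives
\[
u(s,x)\ge\frac\eps{z+\eps}\,u\Big(s+\frac{z^2+2\eps z}3,\,y\Big)+\frac z{z+\eps}\,u\Big(s+\frac{\eps^2+2\eps z}3,\,x-\eps\Big).
\]
Rearranging,
\[
u\Big(s+\frac{z^2+2\eps z}3,\,y\Big)\le u(s,x)+\frac z\eps\Big[u(s,x)-u\Big(s+\frac{\eps^2+2\eps z}3,\,x-\eps\Big)\Big].
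\]
Letting $\eps\downarrow0$ proves \eqref{eq:jump}.

For $z<0$, the two-sided case follows by symmetry. In the one-sided case the strip $[s,\infty)\times[x+z,x+\eps]$ lies in $D$ for small $\eps$, and the same argument applies with $F=u$.
\end{proof}

The next lemma treats a vector jump of length $z$ with radial component $v$.

\begin{lem}\label{lem:radial}
In the two-sided case, let $0\le x<b(s)$ and $|v|\le z$. Then
\[
u\big(s+\tfrac13z^2,\sqrt{x^2+2xv+z^2}\,\big)\le u(s,x)+v\,u_x(s,x)-\tfrac23z^2u_s(s,x).
\]
\end{lem}

\begin{proof}
For $x=0$ this is Lemma \ref{lem:jump}. Let $x>0$ and $\alpha=u_x(s,x)/x$, so that $0\le\alpha\le u_{xx}(s,x)$. Put $S=x^2+2xv+z^2$, which lies in $[(x-z)^2,(x+z)^2]$. The right side of the claim is
\[
A_z(S)=u(s,x)+\tfrac12\alpha(S-x^2-z^2)+\tfrac13z^2u_{xx}(s,x),
\]
a nondecreasing affine function of $S$. Lemma \ref{lem:jump} gives the claim at $S=(x\pm z)^2$. Let $B=b(s+z^2/3)$. If $x+z\le B$, the convexity in Lemma \ref{lem:convex} finishes the proof.

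Otherwise some $z'\in(0,z)$ satisfies $x+z'=b(s+z'^2/3)$. Define $G(\zeta)=A_{\sqrt\zeta}\big(b(s+\zeta/3)^2\big)$. Lemma \ref{lem:jump} gives $G(z'^2)\ge1$. By \eqref{eq:line} at $x=0$, we have $e^{-2b\beta}\le1/4$ at all times, so $b\beta>1/2$. With $b\beta$ evaluated at $s+\zeta/3$,
\[
G'(\zeta)=\alpha\Big(\frac{b\beta}3-\frac12\Big)+\frac{u_{xx}(s,x)}3\ge\alpha\Big(\frac{b\beta}3-\frac16\Big)\ge0 .
\]
Hence $A_z(B^2)=G(z^2)\ge1$, which proves the claim for $S\ge B^2$. For $S<B^2$, use convexity on the interval $[(x-z)^2,B^2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
First let $b$ be regular, in the two-sided case, with $u(0,0)\le1/4$. Let $N$ be the first $t$ with $\norm{M_t}\ge b(U_t)$. On $\{N\ge t\}$, apply Lemma \ref{lem:radial} with
\[
x=\norm{M_{t-1}},\qquad s=U_{t-1}+\tfrac23\sigma_t^2,\qquad z=\norm{\xi_t},\qquad v=\langle M_{t-1},\xi_t\rangle/x,
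\]
taking $v=0$ if $x=0$. Both $x$ and $s$ are $\cF_{t-1}$-measurable, and $v$ has conditional mean zero. Therefore
\[
\EE\big[u(U_t,\norm{M_t})\mid\cF_{t-1}\big]\le u(s,x)-\tfrac23\sigma_t^2\,u_s(s,x)\le u(U_{t-1},x),
\]
where the last step is convexity in time. So $u(U_{t\wedge N},\norm{M_{t\wedge N}})$ is a nonnegative supermartingale. It equals $1$ when $t\ge N$, and hence
\begin{equation}\label{eq:regular}
P(N<\infty)\le u(0,0).
\end{equation}
In the one-sided case the same argument applies with $x=M_{t-1}$, $z=\xi_t$ and Lemma \ref{lem:jump}, and with no restriction on $u(0,0)$.

Now let $b$ be any concave boundary. It is the infimum of a sequence of supporting lines with nonnegative slopes. Take the minimum of the first $n$ lines, as a function on $\RR$, and add $(2+s)/n$. Convolve with a smooth symmetric probability density of compact support, so narrow that the function changes by less than $1/n$. This gives regular boundaries $b_n>b$ with $b_n\to b$ pointwise.

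Let $u_n$ and $N_n$ correspond to $b_n$. Then $u_n(0,0)\le p(b)$ in the two-sided case, and $u_n(0,0)\le p^+(b)$ in the one-sided case. If the martingale exceeds $b$, then $N_n<\infty$ for all large $n$. Fatou's lemma and \eqref{eq:regular} complete the proof.
\end{proof}

\subsection{Proof Discussion}

Embedding a martingale in Brownian motion to study its LIL is Strassen's method \cite{S67}. Lemma \ref{lem:step} is a randomized variant of the excursion embedding of Bertoin and Le Jan \cite{BL92}. The usual argument then shows that the embedding times are close to the variance, which costs an error term. Part (a) avoids that cost by conditioning on the entire martingale and using only a median. Lemma \ref{lem:median} follows quickly from standard fluctuation theory, and may be known.

Parts (b) and (c) follow Burkholder's method of finding a function that turns the process into a supermartingale. The role of a nonnegative fourth derivative in comparing signs with Gaussians goes back to Eaton \cite{Ea70}. Freund \cite{F21} uses it to show that Brownian motion is the optimal adversary in an online learning game. Continuous-time potentials are also transferred to discrete time in \cite{HLPR20}, and with a correction term in \cite{RM26}.

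For a one-sided linear boundary, the interior case of \eqref{eq:jump} is Delyon's inequality $e^{y-y^2/6}\le1+y+y^2/3$. What is added here is that concavity of $b$ supplies the required convexity of $u$ (Lemma \ref{lem:convex}), and that jumps near or across the boundary cost nothing (Lemmas \ref{lem:jump} and \ref{lem:radial}).

\section{Proof of Theorem \ref{thm:lower} (Anti-Concentration Bound)}\label{sec:lower}

We use the embedding of Lemma \ref{lem:embed}, and show that $T_t$ is unlikely ever to fall far below $U_t$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\lambda=\eta/c^2$, so that $2\lambda z^2\le2\eta$ for $|z|\le c$. Recall that $\log(1+y)\ge y(1-y/2)$ for $y\ge0$. So the series in \eqref{eq:f}, at $z=\xi_t$, is at least $(1-\eta/\pi^2)\lambda\xi_t^2/3$. By \eqref{eq:Psi},
\[
\Big(1-\frac{2\eta}{\pi^2}\Big)\frac{2\lambda\sigma_t^2}3\le\Psi_{\mu_t}(\lambda)\le\frac{2\eta}3,
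\]
and hence $\log(1+\Psi_{\mu_t}(\lambda))\ge(1-\eta/3)\Psi_{\mu_t}(\lambda)$. As $\frac13+\frac2{\pi^2}<1$, these bounds give
\[
f_{\mu_t,\xi_t}(\lambda)\ge(1-\eta)\lambda\,(U_t-U_{t-1}).
\]
Given $\cF$, the process $\exp\big(\lambda[(1-\eta)U_t-T_t]\big)$ is therefore a nonnegative supermartingale started at $1$. By Ville's maximal inequality, the event
\[
E_a=\{(1-\eta)U_t\le T_t+a\ \text{ for all }t\}
\]
has probability at least $1-e^{-\eta a/c^2}$. Since $a$ is arbitrary, $T_t\to\infty$ almost surely. By Lemma \ref{lem:embed}(i), $W$ is then a Brownian motion on $[0,\infty)$.

Suppose that $E_a$ occurs and that $|W_s|>\tilde b(s)$. Choose $t$ with $T_t\le s<T_{t+1}$. By Lemma \ref{lem:embed}(iii),
\[
|M_t|\ge|W_s|-c>b\Big(\frac{s+a}{1-\eta}\Big)\ge b(U_t).
\]
Hence $P_M(b)\ge p(\tilde b)-P(E_a^c)$. The one-sided proof is identical.
\end{proof}

\section{Miscellaneous Results: Regularity and Closed Forms}\label{sec:misc}

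\subsection{Proof of Lemma \ref{lem:reg}}\label{sec:reg}

By the Markov property, $u$ is a bounded solution of $u_s+\frac12u_{xx}=0$ in $D$. Brownian motion started on a smooth curve crosses it immediately, so $u$ is continuous up to the lateral boundary, where it equals $1$.

The substitution $x\mapsto x\mp b(s)$ flattens each boundary curve. It introduces a drift $\mp\beta(s)$, which is bounded together with all its derivatives. The local interior and boundary Schauder estimates \cite[Ch.~IV]{LSU} then show that $u$ is smooth up to the boundary. They bound each derivative, on a cylinder of fixed size, by a constant times the supremum of $u$ on a larger cylinder. The constants are uniform because $b\ge b(0)>0$. The equation runs backward, so only later times are involved, and $s=0$ is included.

Let $\beta_\infty>0$ be the final slope of $b$, and let $d(s,x)$ be the distance from $x$ to the boundary at time $s$. Comparison with lines of slope $\pm\beta_\infty$ gives $u(s,x)\le2e^{-2\beta_\infty d(s,x)}$. By the interior estimates, each derivative $h$ also tends to $0$ as $d(s,x)\to\infty$. On $\{\tau=\infty\}$ we have $d(r,X_r)\to\infty$, since $X_r/r\to0$. Letting $r\to\infty$ in the bounded martingale $h(r\wedge\tau,X_{r\wedge\tau})$ gives the stated formula. \qed

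\subsection{Proof of Theorem \ref{thm:int}}

By Theorem \ref{thm:main}(b), and by part (c) applied to $\pm M$, it suffices to show that $p^+(b)\le I(b)/2$. This is the integrated form of the classical tangent bound \cite{S67,L86}. We include a proof because it also yields a lower bound.

Let $g_r(x)=r^{-1/2}\varphi(x/\sqrt r)$. The ratio $b(s)/\sqrt s$ tends to infinity at both ends of $(0,\infty)$. Integrating the derivative of $\Phi(b(s)/\sqrt s)$ therefore gives
\[
\int_0^\infty b'(s)\,g_s(b(s))\,ds=\tfrac12I(b).
\]
Let $\tau$ be the first time that $W$ touches $b$. As $b$ is locally Lipschitz on $(0,\infty)$, the path crosses $b$ immediately after $\tau$, so $P(\tau<\infty)=p^+(b)$. For $y>b(s)$, the strong Markov property gives $g_s(y)=\EE[g_{s-\tau}(y-b(\tau));\tau<s]$. By monotone convergence this also holds at $y=b(s)$. Multiplying by $b'(s)$ and integrating,
\begin{equation}\label{eq:A}
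\tfrac12I(b)=\EE[A(\tau);\tau<\infty],\qquad A(s)=\int_0^\infty d'(r)\,g_r(d(r))\,dr,
\end{equation}
where $d(r)=b(s+r)-b(s)$.

By concavity $d(r)\ge rd'(r)$, so
\[
\frac{\partial}{\partial r}\Phi\Big(\frac{d(r)}{\sqrt r}\Big)=\Big(d'(r)-\frac{d(r)}{2r}\Big)g_r(d(r))\le\tfrac12d'(r)\,g_r(d(r)).
\]
For $s>0$, the ratio $d(r)/\sqrt r$ tends to $0$ as $r\to0$ and to $\infty$ as $r\to\infty$. Integration gives $A(s)\ge1$, and \eqref{eq:A} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lil}}

By scaling we may take $m=1$. The functions $\ell$ and $L$ are increasing and concave. So $b$ is concave, being a geometric mean of two positive concave functions. Direct calculation gives
\[
L\ge\ell\ge\log(4e)>\tfrac32,\qquad L'\le2,\qquad\int_x^\infty e^{-\ell}=\delta\log^{-\eps}(e+x).
\]
With $y=\sqrt{\ell/\pi}$ we have $y^2\le L/\pi\le y^2+y/\pi\le(y+\frac16)^2$. Therefore
\begin{equation}\label{eq:sandwich}
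\frac{y}{y+1/6}\,e^{-\ell}\le\sqrt{L/\pi}\,e^{-L}\le e^{-\ell}.
\end{equation}
Substitute $x=\log(1+s)$ in $I(b)$, and write $R=1/(1-e^{-x})\ge1$. Then
\begin{equation}\label{eq:I}
I(b)=\int_0^\infty R^{3/2}\sqrt{L/\pi}\,e^{-LR}\,dx .
\end{equation}
Since $L\ge3/2$, we have $R^{3/2}e^{-LR}\le e^{-L}$. So $p(b)\le I(b)\le\delta$, and Theorem \ref{thm:int} gives the concentration bound. The statements about the worst case follow from Theorem \ref{thm:main}(b) and from Theorem \ref{thm:lower}, applied to $m^{-1/2}$ times the Rademacher walk.

It remains to prove \eqref{eq:tight}. All $o(1)$ terms below refer to $\delta\to0$, and are uniform in $\eps$ and $s$. For $x\ge\ell(0)$ we have $L(x)\le4x$, so $L(R-1)=o(1)$ on this range. By \eqref{eq:sandwich} and \eqref{eq:I},
\begin{equation}\label{eq:Ilow}
I(b)\ge(1-o(1))\,\delta\log^{-\eps}(e+\ell(0)).
\end{equation}

Next we show that $A(s)\le1+o(1)$. Put $x=\log(1+s)$ and $\Lambda=L(x)\ge\ell(0)$. Substitute $r=(1+s)\sinh^2v$ in \eqref{eq:A}, and write $L_v=L(x+2\log\cosh v)$, so that $\Lambda\le L_v\le\Lambda+4v$. We have
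\[
\frac{d(r)}{\sqrt r}\ge\sqrt{2L_v}\,\tanh\frac v2,\qquad
\frac{d'(r)\,dr}{\sqrt r}\le\Big(1+\frac2\Lambda\Big)\sqrt{2L_v}\,dv .
\]
Hence
\[
A(s)\le(1+o(1))\int_0^\infty\sqrt{L_v/\pi}\,\exp\big(-L_v\tanh^2(v/2)\big)\,dv .
\]
We split this integral into three ranges.
\begin{itemize}
\item On $v\le\Lambda^{-1/4}$, we have $L_v=(1+o(1))\Lambda$ and $\tanh(v/2)=(1-o(1))v/2$. This range contributes at most $1+o(1)$.
\item On $\Lambda^{-1/4}\le v\le\Lambda$, the integrand is at most $\sqrt{5\Lambda}\,e^{-\sqrt\Lambda/5}$ for large $\Lambda$. This range contributes $o(1)$.
\item On $v\ge\Lambda$, we have $L_v(1-\tanh^2(v/2))\le20ve^{-v}=o(1)$, and $2\log\cosh v$ has derivative at least $1$. By \eqref{eq:sandwich}, this range contributes at most $(1+o(1))\delta$.
\end{itemize}
So \eqref{eq:A} gives $2p^+(b)\ge(1-o(1))I(b)$.

Finally, $b(s+r)+b(s)\ge b(r)$. So a path that has touched one of the curves $\pm b$ goes on to cross the other with conditional probability at most $p^+(b)$. Thus $p(b)\ge2p^+(b)(1-p^+(b))$. Since $p^+(b)\le\delta$, this and \eqref{eq:Ilow} prove \eqref{eq:tight}. \qed

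\begin{thebibliography}{99}
\small
\bibitem{B14} A.~Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639, 2014.
\bibitem{B26} A.~Balsubramani. The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries. arXiv:2606.28324, 2026.
\bibitem{BD15} V.~Bentkus and D.~Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli} 21, 2015.
\bibitem{BL92} J.~Bertoin and Y.~Le Jan. Representation of measures by balayage from a regular recurrent point. \emph{Ann. Probab.} 20, 1992.
\bibitem{DR67} D.~A. Darling and H.~Robbins. Iterated logarithm inequalities. \emph{Proc. Natl. Acad. Sci. USA} 57, 1967.
\bibitem{D09} B.~Delyon. Exponential inequalities for sums of weakly dependent variables. \emph{Electron. J. Probab.} 14, 2009.
\bibitem{Dz13} D.~Dzindzalieta. Random walks maximizing the probability to visit an interval. arXiv:1305.6735, 2013.
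\bibitem{Ea70} M.~L. Eaton. A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{E42} P.~Erd\H{o}s. On the law of the iterated logarithm. \emph{Ann. of Math.} 43, 1942.
\bibitem{F21} Y.~Freund. Optimal online learning using potential functions. arXiv:2106.10717, 2021.
\bibitem{HLPR20} N.~J.~A. Harvey, C.~Liaw, E.~Perkins and S.~Randhawa. Optimal anytime regret for two experts. \emph{FOCS}, 2020.
\bibitem{HRMS20} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surv.} 17, 2020.
\bibitem{HRMS21} S.~R. Howard, A.~Ramdas, J.~McAuliffe and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.} 49, 2021. Numbering as in arXiv:1810.08240.
\bibitem{JMNB14} K.~Jamieson, M.~Malloy, R.~Nowak and S.~Bubeck. lil'UCB: an optimal exploration algorithm for multi-armed bandits. \emph{COLT}, 2014.
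\bibitem{J26} D.~Janz. Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874, 2026.
\bibitem{K14} A.~E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd ed. Springer, 2014.
\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. AMS, 1968.
\bibitem{L86} H.~R. Lerche. \emph{Boundary Crossing of Brownian Motion}. Springer, 1986.
\bibitem{Pe05} G.~Peskir. A change-of-variable formula with local time on curves. \emph{J. Theoret. Probab.} 18, 2005.
\bibitem{P94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem{P06} I.~Pinelis. On normal domination of (super)martingales. \emph{Electron. J. Probab.} 11, 2006.
\bibitem{RM26} A.~Ramdas and D.~Martinez-Taboada. Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.
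\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\bibitem{RS70} H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.} 41, 1970.
\bibitem{RW25} J.~Ruf and I.~Waudby-Smith. Concentration inequalities for strong laws and laws of the iterated logarithm. arXiv:2511.00175, 2025.
\bibitem{SSV} R.~L. Schilling, R.~Song and Z.~Vondra\v{c}ek. \emph{Bernstein Functions}, 2nd ed. De Gruyter, 2012.
\bibitem{S67} V.~Strassen. Almost sure behavior of sums of independent random variables and martingales. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, 1967.
\end{thebibliography}

\end{document}
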